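\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Distributed Halpern-type proximal gradient methods\\
converge strongly whenever any method does}
\author{Claude}
\date{Autonomous unpublished manuscript}

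\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a sum $\psi$ of convex functions over the common fixed points of firmly nonexpansive mappings of a Hilbert space, where the mappings can only be evaluated. For each objective $\psi$ we determine exactly whether there is a method that converges for all such constraints, weakly or strongly, with or without a known bound on the feasible set. The answer depends only on the rotundity of the level sets of $\psi$ and on a number $\rho(z)$ that measures the failure of the Kadec--Klee property at $z$. In every case, if some deterministic or randomized method converges, then so do the incremental and parallel algorithms of Gebrie, under one additional restriction on their parameters. Moreover, $\rho(z)$ is exactly the best asymptotic error in norm that can be guaranteed at a solution $z$ which is not an unconstrained minimizer. In particular, for a least squares objective with a compact injective operator, weak convergence is attainable when a bound is known, while strong convergence is not attainable by any method.
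\end{abstract}

\section{Introduction}
Many optimization problems in signal processing, resource allocation and learning are shared among agents, each of which holds one part of the cost and one part of the constraints. A constraint that is too complicated to project on is often described as the fixed point set of a computable mapping. This leads to the problem
\begin{equation}\label{P}
\text{minimize }\ \psi(x)=\sum_{i=1}^M\G_i(x)\qquad\text{subject to }\ x\in S=\bigcap_{i=1}^M\Fix T_i ,
\end{equation}
posed in a real Hilbert space $H$. Here $\G_i=f_i+h_i$, the function $f_i$ is convex and continuous, $h_i$ is convex and smooth, and $T_i$ is firmly nonexpansive, for $i\in I=\{1,\dots,M\}$. We write $\Omega$ for the solution set. Smooth simple bilevel optimization is the case in which $M=1$ and $T_1$ is a gradient step.

For smooth strongly convex $\psi$, the hybrid steepest descent method \cite{Yam} converges strongly. Results for more general objectives are mainly of three kinds. Some prove that $\dist(x_n,\Omega)\to0$ in finite dimension under a boundedness hypothesis, see for example \cite{OY,Cab,Sol}. Some restrict the constraint by an error bound or by the Attouch--Czarnecki condition and obtain weak convergence, see \cite{AC} and the recent accelerated methods in \cite{BCCH,BCH}. Others allow arbitrary mappings $T_i$ but require bounded iterates, as do the distributed methods of Iiduka \cite{Ii13,Ii16}. In this last line, Gebrie \cite{Geb} combined proximal, gradient, inertial and Halpern steps in an incremental and a parallel algorithm. He obtained weak convergence when $\psi$ is strictly convex and the iterates are bounded, and he raised the problem of finding strongly convergent algorithms for \eqref{P}.

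Experience suggests that this is a matter of algorithm design. The well-known examples of weak but not strong convergence, such as \cite{Gul,Hun,BT}, concern particular iterations. The underlying problems can be solved in norm by anchoring \cite{Hal} or by the weak-to-strong principle of \cite{BC01}. There are also obstructions for whole classes of algorithms. Zero-respecting methods cannot approximate the optimal value of a simple bilevel problem within a prescribed number of steps \cite{ZCXZ}, and fixed points of computable nonexpansive mappings need not be computable \cite{Neu}. These results rule out guarantees in finite time, but they do not rule out convergence.

We show that the existence of a convergent method is a geometric property of the objective. Call $\psi$ \emph{rotund} if every nondegenerate segment on which $\psi$ is constant lies in $\argmin\psi$, the set of unconstrained minimizers. Define the \emph{Kadec defect} of $\psi$ at $z$ by
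\begin{equation}\label{rho}
\rho(z)=\sup\Big\{\limsup_{k\to\infty}\|v_k\|:\ v_k\wto0,\ \psi(z+v_k)\to\psi(z)\Big\}\in[0,\infty].
\end{equation}
Fix $\psi$, and ask for a method that converges to a solution of \eqref{P} for all mappings $T_i$ with $\Omega\neq\emptyset$. The method may know $\psi$ completely, use randomization, and compute without restriction between evaluations of the $T_i$. For separable $H$ with $\dim H\ge3$, our main result (Theorem~\ref{T3}) is the following classification.
\begin{center}
\begin{tabular}{lll}
\hline
Convergence & Bound on $S$ & A method exists if and only if\\
\hline
weak & known & $\psi$ is rotund\\
weak & none & $\psi$ is rotund and $\rho<\infty$ outside $\argmin\psi$\\
strong & known or none & $\psi$ is rotund and $\rho=0$ outside $\argmin\psi$\\
\hline
\end{tabular}
\end{center}
In each row the two algorithms of \cite{Geb} are such methods, provided that the squared step size is small compared with the anchoring weight. The result has a sharp quantitative form. If $z$ is the only solution, these algorithms satisfy $\limsup_n\|x_n-z\|\le\rho(z)$, with no assumption on the iterates (Theorem~\ref{T1}). For $z\notin\argmin\psi$, no weakly convergent method guarantees a smaller error (Theorem~\ref{T2}). It follows that the problem raised in \cite{Geb} has a negative answer under strict convexity alone, and the last row lists all objectives for which the answer is positive.

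Rotundity and the Kadec--Klee property are classical conditions for the norm convergence of minimizing sequences, see \cite{FG,BL}. What we add is that they are necessary for the existence of any convergent method, and sufficient for explicit distributed methods whose iterates are neither feasible nor known to be bounded.

Section~\ref{S2} collects the facts we need from convex analysis. Section~\ref{S3} contains the analysis of the algorithms, the lower bounds and the classification. Section~\ref{S4} applies them to concrete objectives. The lemmas are proved in the appendices.

\section{Required facts from convex analysis}\label{S2}
Throughout, $H$ is a separable real Hilbert space, $\wto$ denotes weak convergence, and $P_X$ is the projection onto a closed convex set $X$. The letter $C$ denotes constants that do not depend on the iteration counter.

\begin{definition}
A mapping $T:H\to H$ is \emph{firmly nonexpansive} if
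\[
\|Tx-Ty\|^2\le\|x-y\|^2-\|(x-Tx)-(y-Ty)\|^2\qquad(x,y\in H).
\]
The \emph{proximal mapping} $\prox_\varphi$ of a continuous convex function $\varphi:H\to\R$ sends $x$ to the minimizer of $\varphi+\frac12\|\cdot-x\|^2$.
\end{definition}

\begin{proposition}[\cite{BC}]\label{P1}
Let $f,h:H\to\R$ be continuous and convex, and let $\nabla h$ be $L$-Lipschitz.
\begin{description}
\item[(a)] The function $f$ is weakly lower semicontinuous, $\partial f(x)$ is nonempty and bounded, and $f'(x;d)=\max_{s\in\partial f(x)}\ip sd$. The subdifferential of a finite sum of continuous convex functions is the sum of their subdifferentials.
\item[(b)] We have $y=\prox_f x$ if and only if $x-y\in\partial f(y)$. Hence $\Fix\prox_f=\argmin f$. Proximal mappings and projections are firmly nonexpansive.
\item[(c)] For $0<\lambda\le2/L$ the mapping $\Id-\lambda\nabla h$ is nonexpansive. If $y=\prox_{\lambda f}(w-\lambda\nabla h(w))$, then for all $x\in H$
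\[
\|y-x\|^2\le\|w-x\|^2-(1-\lambda L)\|y-w\|^2-2\lambda\big((f+h)(y)-(f+h)(x)\big).
\]
\item[(d)] If $T$ is nonexpansive, $y_n\wto y$ and $y_n-Ty_n\to0$, then $Ty=y$.
\end{description}
\end{proposition}

\begin{proposition}[\cite{Xu}]\label{P2}
Let $c_n\ge0$, $\alpha_n\in(0,1]$ and $\sum\alpha_n=\infty$. If $c_{n+1}\le(1-\alpha_n)c_n+o(\alpha_n)$, then $c_n\to0$.
\end{proposition}

\section{The methods and their optimality}\label{S3}
We work under the following hypotheses on the data and on the parameters.

\begin{assumption}\label{A}
For every $i\in I$:
\begin{description}
\item[(A1)] $f_i:H\to\R$ is continuous and convex;
\item[(A2)] $h_i:H\to\R$ is convex and differentiable, with $L$-Lipschitz gradient ($L>0$);
\item[(A3)] $T_i:H\to H$ is firmly nonexpansive;
\item[(A4)] the solution set $\Omega$ of \eqref{P} is nonempty.
\end{description}
\end{assumption}

\begin{condition}\label{C}
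The sequences $\theta_n\in[0,1)$, $\beta_n\in[0,1]$, $\alpha_n\in(0,1]$ and $\lambda_n\in(0,2/L]$ are nonincreasing, tend to $0$, and satisfy
\[
\begin{array}{ll}
\textbf{(C1)}\ \sum_n\alpha_n=\infty; & \textbf{(C5)}\ \theta_n=o(\alpha_{n+1}\lambda_{n+1});\\[2pt]
\textbf{(C2)}\ |\lambda_{n+1}^{-1}-\lambda_n^{-1}|=o(\alpha_{n+1}); & \textbf{(C6)}\ \lambda_n=O(\lambda_{n+1});\\[2pt]
\textbf{(C3)}\ |\alpha_{n+1}-\alpha_n|=o(\alpha_{n+1}\lambda_{n+1});\qquad & \textbf{(C7)}\ \beta_n=o(\alpha_{n+1});\\[2pt]
\textbf{(C4)}\ \alpha_n=o(\lambda_n); & \textbf{(C8)}\ \lambda_n^2=o(\alpha_n).
\end{array}
\]
\end{condition}
Conditions (C1)--(C7) are those of \cite{Geb}. The additional condition (C8) is used only for Lemma~\ref{L2}(c) and Theorem~\ref{T1}(a). An admissible choice is $\lambda_n=L^{-1}n^{-1/3}$, $\alpha_n=n^{-1/2}$ and $\theta_n=\beta_n=(n+1)^{-1}$.

\subsection{Distributed Incremental and Parallel Type Algorithms}\label{S31}
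We recall the two algorithms of \cite{Geb} in a common notation. Choose $x_1,w_0^{(i)},d_1^{(i)},u^{(i)}\in H$ and closed convex sets $X_i\supset S$. We take $X_i=H$ when no bound on $S$ is known. In iteration $n$, agent $i$ receives a point $w_n^{(i)}$ and computes
\begin{equation}\label{agent}
\begin{cases}
z_n^{(i)}=w_n^{(i)}+\theta_n(w_n^{(i)}-w_{n-1}^{(i)}),\\
d_{n+1}^{(i)}=-\nabla h_i(z_n^{(i)})+\beta_nd_n^{(i)},\\
y_n^{(i)}=\prox_{\lambda_nf_i}(z_n^{(i)}+\lambda_nd_{n+1}^{(i)}),\\
v_n^{(i)}=P_{X_i}\big(\alpha_nu^{(i)}+(1-\alpha_n)T_iy_n^{(i)}\big).
\end{cases}
\end{equation}

\begin{alg}[Incremental type]\label{A1}\leavevmode
\begin{description}
\item[Step 1.] For $i=1,\dots,M$ in turn, compute \eqref{agent}, where $w_n^{(1)}=x_n$ and $w_n^{(i)}=v_n^{(i-1)}$ for $i\ge2$.
\item[Step 2.] Put $x_{n+1}=v_n^{(M)}$ and pass to iteration $n+1$.
\end{description}
\end{alg}

\begin{alg}[Parallel type]\label{A2}\leavevmode
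\begin{description}
\item[Step 1.] For all $i\in I$, compute \eqref{agent} with $w_n^{(i)}=x_n$.
\item[Step 2.] Put $x_{n+1}=\frac1M\sum_{i\in I}v_n^{(i)}$ and pass to iteration $n+1$.
\end{description}
\end{alg}

We compare each algorithm with its version without memory. Let
\[
U_n^{(i)}w=P_{X_i}\big(\alpha_nu^{(i)}+(1-\alpha_n)T_i\prox_{\lambda_nf_i}(w-\lambda_n\nabla h_i(w))\big).
\]
Put $U_n=U_n^{(M)}\circ\dots\circ U_n^{(1)}$ for Algorithm~\ref{A1} and $U_n=\frac1M\sum_iU_n^{(i)}$ for Algorithm~\ref{A2}. By Proposition~\ref{P1}, $U_n$ is $(1-\alpha_n)$-Lipschitz. Let $\bar u=\frac1M\sum_iu^{(i)}$. The next three lemmas hold for both algorithms under Assumption~\ref{A} and Condition~\ref{C}.

\begin{lemma}\label{L1}
Let $\bar x\in S$. Then $U_n\bar x\to\bar x$, and
\[
\|x_{n+1}-U_nx_n\|\le C(\theta_n+\lambda_n\beta_n)\Big(1+\max_{k\le n}\|x_k-\bar x\|\Big).
\]
\end{lemma}

The second lemma describes the points at which $U_n$ makes no progress of order $\lambda_n$.

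\begin{lemma}\label{L2}
Let $\bar x\in\Omega$. Let $\{a_n\}$ be a bounded sequence, indexed by an infinite subset of $\N$, with
\[
\liminf_n\lambda_n^{-1}\big(\|U_na_n-\bar x\|^2-\|a_n-\bar x\|^2\big)\ge0 .
\]
\begin{description}
\item[(a)] All weak cluster points of $\{a_n\}$ lie in $\Omega$.
\item[(b)] If $\Omega=\{\bar x\}$, then $\limsup_n\|a_n-\bar x\|\le\rho(\bar x)$.
\item[(c)] If $\bar x\in\argmin\psi$ and $\|U_na_n-\bar x\|\ge\|a_n-\bar x\|$ for all $n$, then $\liminf_n\ip{\bar u-a_n}{a_n-\bar x}\ge0$.
\end{description}
\end{lemma}

The third lemma is a form of the asymptotic regularity estimate of \cite{Ii13,Geb}.

\begin{lemma}\label{L3}
If $\{x_n\}$ is bounded, then $\|x_n-U_nx_n\|=o(\lambda_n)$.
\end{lemma}

\begin{theorem}\label{T1}
Let Assumption~\ref{A} and Condition~\ref{C} hold, and let $\{x_n\}$ be generated by Algorithm~\ref{A1} or Algorithm~\ref{A2}.
\begin{description}
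\item[(a)] If $S\cap\argmin\psi\ne\emptyset$, then $x_n\to P_\Omega\bar u$ strongly.
\item[(b)] If $\Omega=\{\bar x\}$, then $\limsup_n\|x_n-\bar x\|\le\rho(\bar x)$.
\item[(c)] If $\{x_n\}$ is bounded, then all its weak cluster points lie in $\Omega$.
\end{description}
\end{theorem}

\begin{proof}
We prove (a) and (b) together. In case (a) we have $\Omega=S\cap\argmin\psi$, and we take $\bar x=P_\Omega\bar u$ and any $r>0$. In case (b) we may assume $\rho(\bar x)<\infty$, and we take any finite $r>\rho(\bar x)$. Let $B$ be the closed ball with center $\bar x$ and radius $r$. We claim that
\begin{equation}\label{inv}
U_n(B)\subset B\quad\text{for all large }n .
\end{equation}
If not, then for infinitely many $n$ there is $a_n\in B$ with $\|U_na_n-\bar x\|>r$, and Lemma~\ref{L2} applies to $\{a_n\}$. Since
\[
r<\|U_na_n-\bar x\|\le\|a_n-\bar x\|+\|U_n\bar x-\bar x\|,
\]
Lemma~\ref{L1} gives $\|a_n-\bar x\|\to r$. In case (b) this contradicts Lemma~\ref{L2}(b). In case (a), write
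\[
\|a_n-\bar x\|^2=\ip{\bar u-\bar x}{a_n-\bar x}-\ip{\bar u-a_n}{a_n-\bar x}.
\]
The first inner product has nonpositive upper limit, by Lemma~\ref{L2}(a) and $\bar x=P_\Omega\bar u$. The second has nonnegative lower limit, by Lemma~\ref{L2}(c). Hence $r^2\le0$, a contradiction. This proves \eqref{inv}.

Let $c_n=\dist(x_n,B)$. For large $n$, \eqref{inv} gives
\[
\dist(U_nx_n,B)\le\|U_nx_n-U_nP_Bx_n\|\le(1-\alpha_n)c_n .
\]
Since $\theta_n+\lambda_n\beta_n=o(\alpha_n)$, Lemma~\ref{L1} yields numbers $\eta_n\to0$ with
\[
c_{n+1}\le(1-\alpha_n)c_n+\alpha_n\eta_n\max\{1,c_1,\dots,c_n\}.
\]
Once $\eta_n\le1$, the maximum no longer increases. Thus $\{c_n\}$ is bounded, and Proposition~\ref{P2} gives $c_n\to0$. So $\limsup_n\|x_n-\bar x\|\le r$ for every admissible $r$, which proves (a) and (b).

For (c), Lemma~\ref{L3} shows that Lemma~\ref{L2}(a) applies to $a_n=x_n$.
\end{proof}

\subsection{Lower Bounds for Arbitrary Methods}\label{S32}
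We now fix functions $f_i,h_i$ satisfying (A1) and (A2). A \emph{problem} is a choice of $T_1,\dots,T_M$ satisfying (A3) and (A4).

\begin{definition}\label{D2}
At step $n$, a \emph{deterministic method} chooses an index $i$ and a query $q_n\in H$, receives the exact value $T_iq_n$, and outputs a point $x_n$. Its choices and outputs are arbitrary functions of the answers received so far. A \emph{method} is a family of deterministic methods indexed by a probability space, such that on each problem all choices and outputs are measurable.

Let $p\in(\frac12,1]$. A method is \emph{weakly convergent} if, on every problem, $\{x_n\}$ converges weakly to a point of $\Omega$ with probability at least $p$. It is \emph{weakly convergent given a bound} if it also takes a closed ball as input, and has this property whenever the ball contains $S$. \emph{Strongly convergent} methods are defined in the same way.
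\end{definition}

Algorithms~\ref{A1} and~\ref{A2} are deterministic methods if we repeat the current iterate during an iteration. So are their variants with averaging, restarts, inner loops or cutting planes.

Our argument uses a resisting oracle in the sense of \cite{NY}, run over infinitely many stages. At each stage we wait until the method approaches the current solution, and then remove that solution from the feasible set without changing the past answers. This is impossible if the method has already observed $Tq=q$ at a point that we need to remove. We therefore let the removable part of the feasible set depend on a hidden real parameter $\sigma$.

\begin{definition}
A \emph{test family} consists of a nonempty compact convex set $A\subset H$ and points $\xi_j^\sigma$ ($j\in\N$, $\sigma\in[0,1]$) such that the sets
\[
K^\sigma(J)=\overline{\operatorname{conv}}\big(A\cup\{\xi_j^\sigma:j\in J\}\big)\qquad(J\subset\N)
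\]
have the following properties:
\begin{description}
\item[(K1)] $\|\xi_j^\sigma-\xi_j^{\sigma'}\|\le|\sigma-\sigma'|$ for all $j,\sigma,\sigma'$;
\item[(K2)] $K^\sigma(\N)\cap K^{\sigma'}(\N)=A$ whenever $\sigma\ne\sigma'$;
\item[(K3)] $\bigcap_kK^\sigma(J_k)=K^\sigma(\bigcap_kJ_k)$ whenever $J_1\supset J_2\supset\cdots$.
\end{description}
The family is \emph{bounded} if all the points $\xi_j^\sigma$ lie in one ball.
\end{definition}

In the problems below, all the $T_i$ are equal to one proximal mapping $T$.

\begin{lemma}\label{L4}
For every test family and every method there is $\sigma\in[0,1]$ with the following property. Let $j_1<j_2<\cdots$, let $K_N=K^\sigma(\{j_N,j_{N+1},\dots\})$, and let $O_N$ be weakly open sets. Suppose that for every $N$ and every proximal mapping $T$ with $\Fix T=K_N$, the outputs converge weakly to a point of $O_N$ with probability at least $p$. Then there are a proximal mapping $T$ with $\Fix T=A$ and times $n_1<n_2<\cdots$ such that the outputs on $T$ satisfy
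\[
\PP(x_{n_N}\in O_N)\ge p-1/N\qquad(N\in\N).
\]
\end{lemma}

The next two lemmas produce test families from a flat segment and from a positive defect.

\begin{lemma}\label{L5}
Let $\dim H\ge3$, and let $\psi$ be constant on $A=[z,z+v]$, where $v\ne0$ and $z\notin\argmin\psi$. Let $\{\tau_j\}$ be a periodic sequence in $(0,1)$. Then there is a bounded test family with this set $A$ such that, for every $\sigma$, the minimizers of $\psi$ over $K^\sigma(\{N,N+1,\dots\})$ exist and their largest distance from $z+\tau_Nv$ tends to $0$.
\end{lemma}

\begin{lemma}\label{L6}
Let $z\notin\argmin\psi$ and $0<r\le\rho(z)$, where $r=\infty$ is allowed. Then there is a test family with $A=\{z\}$, bounded if $r<\infty$, such that for every $\sigma$:
\begin{description}
\item[(a)] $\|\xi_j^\sigma-z\|\to r$;
\item[(b)] there are $j_1<j_2<\cdots$ such that, for all $N$, the point $\xi_{j_N}^\sigma$ is the unique minimizer of $\psi$ over $K^\sigma(\{j_N,j_{N+1},\dots\})$.
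\end{description}
\end{lemma}

\begin{theorem}\label{T2}
Let $\dim H\ge3$.
\begin{description}
\item[(a)] If some method is weakly convergent given a bound, then $\psi$ is rotund.
\item[(b)] Let $z\notin\argmin\psi$, and let $r\le\rho(z)$ be finite. For every method that is weakly convergent given a bound, there are a problem with $S=\{z\}$ and an input ball containing $z$ for which $\limsup_n\|x_n-z\|\ge r$ with probability at least $p$.
\item[(c)] Let $z\notin\argmin\psi$. For every weakly convergent method there is a problem with $S=\{z\}$ for which $\limsup_n\|x_n-z\|\ge\rho(z)$ with probability at least $p$.
\end{description}
\end{theorem}

\begin{proof}
(a) Suppose that $\psi$ is constant on $[z,z+v]$, with $v\neq0$ and $z\notin\argmin\psi$. Choose an integer $m>1/(2p-1)$, and let $\tau_j$ run cyclically through $\frac1{m+1},\dots,\frac m{m+1}$. Take the family of Lemma~\ref{L5}, give the method a ball containing all the sets $K^\sigma(\N)$, and take $\sigma$ from Lemma~\ref{L4}. Let $j_N=N$. For all large $N$, the minimizers of $\psi$ over $K_N$ lie in the weakly open set
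\[
O_N=\Big\{x:\ \Big|\frac{\ip{x-z}{v}}{\|v\|^2}-\tau_N\Big|<\frac1{3(m+1)}\Big\}.
\]
For the remaining $N$ put $O_N=H$. Lemma~\ref{L4} gives a problem with $S=\Omega=[z,z+v]$ on which the events $E_N=\{x_{n_N}\in O_N\}$ have probability at least $p-1/N$.

Let $W$ be the event that $\{x_n\}$ converges weakly on this problem, so that $\PP(W)\ge p$. On $W$ the numbers $\ip{x_n}v$ converge. Hence on $W$, for all large $N$, at most one of $E_{N+1},\dots,E_{N+m}$ occurs. Fatou's lemma gives
\[
mp\le\limsup_N\sum_{l=1}^m\PP(E_{N+l})\le\PP(W)+m(1-\PP(W))\le1+m(1-p).
\]
This contradicts the choice of $m$.

(b), (c) In (c) put $r=\rho(z)$. We may assume $r>0$. Take the family of Lemma~\ref{L6}, and in case (b) give the method a ball containing all the sets $K^\sigma(\N)$. Take $\sigma$ from Lemma~\ref{L4} and then $\{j_N\}$ from Lemma~\ref{L6}(b). The set
\[
O_N=\{x:\ \|x-z\|>\|\xi_{j_N}^\sigma-z\|-1/N\}
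\]
is weakly open and contains the only minimizer of $\psi$ over $K_N$. Lemma~\ref{L4} gives a problem with $S=\{z\}$ and $\PP(x_{n_N}\in O_N)\ge p-1/N$. By Fatou's lemma, with probability at least $p$ we have $x_{n_N}\in O_N$ for infinitely many $N$. On that event $\limsup_n\|x_n-z\|\ge r$, by Lemma~\ref{L6}(a).
\end{proof}

A proximal mapping has the form $\Id-\nabla g$, where $g$ is a Moreau envelope, a convex function with $1$-Lipschitz gradient. Theorem~\ref{T2} therefore holds already for smooth simple bilevel problems with a gradient oracle.

\subsection{Classification of the Objectives}

\begin{theorem}\label{T3}
Let $\dim H\ge3$, let $p\in(\frac12,1]$, and let $\psi=\sum_i(f_i+h_i)$ satisfy \textup{(A1)} and \textup{(A2)}.
\begin{description}
\item[(a)] Some method is weakly convergent given a bound if and only if $\psi$ is rotund.
\item[(b)] Some method is weakly convergent if and only if $\psi$ is rotund and $\rho(z)<\infty$ for all $z\notin\argmin\psi$.
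\item[(c)] Some method is strongly convergent if and only if $\psi$ is rotund and $\rho(z)=0$ for all $z\notin\argmin\psi$. The same condition characterizes strong convergence given a bound.
\end{description}
Whenever such a method exists, Algorithms~\ref{A1} and~\ref{A2} under Condition~\ref{C} are such methods. Here each $X_i$ is the given ball in \textup{(a)}, and $X_i=H$ in \textup{(b)} and \textup{(c)}.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $\psi$ be rotund, and consider any problem. If $S$ meets $\argmin\psi$, then the iterates converge strongly to a solution by Theorem~\ref{T1}(a). Otherwise $\psi$ is constant on the convex set $\Omega$, which is disjoint from $\argmin\psi$. Rotundity then gives $\Omega=\{\bar x\}$ with $\bar x\notin\argmin\psi$. In (a) the iterates $x_n$, $n\ge2$, lie in the given ball, and in (b) they are bounded by Theorem~\ref{T1}(b). In both cases $x_n\wto\bar x$ by Theorem~\ref{T1}(c). In (c), Theorem~\ref{T1}(b) gives $x_n\to\bar x$.

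\emph{Necessity.} A method may ignore its input ball. So in each case there is a method that is weakly convergent given a bound, and $\psi$ is rotund by Theorem~\ref{T2}(a). Let $z\notin\argmin\psi$. If $\rho(z)=\infty$ in case (b), then Theorem~\ref{T2}(c) gives a problem on which $\{x_n\}$ is unbounded with probability at least $p$. On the same problem $\{x_n\}$ converges weakly with probability at least $p$. These events are disjoint and $p>\frac12$, a contradiction. If $\rho(z)>0$ in case (c), then Theorem~\ref{T2}(b) with $r=\min\{1,\rho(z)\}$ contradicts strong convergence in the same way.
\end{proof}

The classification depends only on $\psi$. It does not depend on $p$, on the number of agents, or on how the objective is divided among them.

\section{Examples}\label{S4}

\begin{example}[\textbf{Quadratic objectives}]
Let $\psi(x)=\frac12\ip{Qx}x-\ip bx$ be nonconstant, where $Q$ is bounded, self-adjoint and positive semidefinite. Then $\psi$ is constant on a segment with direction $v$ exactly when $Qv=0$ and $\ip bv=0$. So $\psi$ is rotund if and only if $\ker Q\cap b^\perp=\{0\}$. For $v_k\wto0$ we have
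\[
\psi(z+v_k)-\psi(z)=\tfrac12\ip{Qv_k}{v_k}+o(1).
\]
By Weyl's criterion, $\rho\equiv\infty$ if $0$ belongs to the essential spectrum of $Q$, and $\rho\equiv0$ otherwise.

In particular, let $\dim H=\infty$ and $\psi(x)=\frac12\|Dx-y\|^2$, with $D$ linear, compact and injective. This objective is smooth and strictly convex, as in \cite{Geb}. Given a bound, weak convergence is attainable and strong convergence is not. Without a bound, no method converges even weakly. By Theorem~\ref{T1}(c), for every choice of parameters satisfying (C1)--(C7), each of Algorithms~\ref{A1} and~\ref{A2} with $X_i=H$ is therefore unbounded on some problem.
\end{example}

For deterministic methods, the last obstruction occurs even with linear constraints. The proof is in Appendix C.

\begin{proposition}\label{P3}
In Example 1, let $Q$ be injective but not boundedly invertible, and let $b\ne0$. For every deterministic method there is a linear self-adjoint firmly nonexpansive mapping $T$, with $\dim\Fix T\le1$, on which the outputs do not converge weakly to the unique solution.
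\end{proposition}

\begin{example}[\textbf{The other cases of the classification}]\leavevmode
\begin{description}
\item[(i)] Suppose that one summand of $\psi$ is $\|x-a\|^\gamma$ with $\gamma\ge1$. If $v_k\wto0$ and $\psi(z+v_k)\to\psi(z)$, then by weak lower semicontinuity every summand converges to its value at $z$. Hence $v_k\to0$, and $\rho\equiv0$. For instance, both algorithms converge strongly for the Fermat--Weber objective $\sum_i\|x-a_i\|$ with noncollinear $a_i$. This objective is strictly but not strongly convex.
\item[(ii)] On $\ell^2$, let $\psi(x)=\sum_k2^{-k}x(k)^2+(\|x\|^2-1)_+$. This function is strictly convex. Its first term is weakly sequentially continuous, and $\|z+v_k\|^2=\|z\|^2+\|v_k\|^2+o(1)$ for $v_k\wto0$. Hence $\rho(z)=(1-\|z\|^2)_+^{1/2}$. Both algorithms converge weakly without a bound, and no method converges strongly. At a solution $z$ with $0<\|z\|<1$, the best asymptotic error that a weakly convergent method can guarantee is exactly $(1-\|z\|^2)^{1/2}$.
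\item[(iii)] In $\R^d$ we have $\rho\equiv0$, so for $d\ge3$ only rotundity matters. Both algorithms converge when $\psi$ is an $\ell_\gamma$ norm with $1<\gamma<\infty$. No method converges on all problems when $\psi$ is the $\ell_1$ or the $\ell_\infty$ norm.
\end{description}
\end{example}

\section*{Conclusions}
Rotundity of the objective decides whether minimization over fixed point sets admits a convergent method at all. Finiteness of the Kadec defect decides whether a bound on the feasible set can be dispensed with, and its vanishing decides whether convergence can be strong. The incremental and parallel Halpern-type algorithms attain each of these conclusions whenever it is attainable. For the remaining objectives, a convergence theorem must restrict the mappings $T_i$ or use more information about them than their values. Our results are asymptotic and give no rates.

\begin{thebibliography}{99}\small
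\bibitem{Yam} I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: \emph{Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications}, Elsevier, 2001.
\bibitem{OY} N. Ogura, I. Yamada, Nonstrictly convex minimization over the bounded fixed point set of a nonexpansive mapping, Numer. Funct. Anal. Optim. 24 (2003).
\bibitem{Cab} A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, SIAM J. Optim. 15 (2005).
\bibitem{Sol} M. Solodov, An explicit descent method for bilevel convex optimization, J. Convex Anal. 14 (2007).
\bibitem{AC} H. Attouch, M.-O. Czarnecki, Asymptotic behavior of coupled dynamical systems with multiscale aspects, J. Differential Equations 248 (2010).
\bibitem{BCCH} R. I. Bo\c t, E. Chenchene, E. R. Csetnek, D. A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.
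\bibitem{BCH} R. I. Bo\c t, E. Chenchene, D. A. Hulett, Fast diagonal methods for convex optimization over monotone inclusions, arXiv:2612.00366.
\bibitem{Ii13} H. Iiduka, Fixed point optimization algorithms for distributed optimization in networked systems, SIAM J. Optim. 23 (2013).
\bibitem{Ii16} H. Iiduka, Proximal point algorithms for nonsmooth convex optimization with fixed point constraints, European J. Oper. Res. 253 (2016).
\bibitem{Geb} A. G. Gebrie, Distributed accelerated proximal gradient methods for multi-agent constrained optimization problem, arXiv:2306.04230.
\bibitem{Gul} O. G\"uler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991).
\bibitem{Hun} H. S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004).
\bibitem{BT} H. H. Bauschke, T. T. Tung, Ces\`aro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491.
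\bibitem{Hal} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967).
\bibitem{BC01} H. H. Bauschke, P. L. Combettes, A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces, Math. Oper. Res. 26 (2001).
\bibitem{ZCXZ} H. Zhang, L. Chen, J. Xu, J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, NeurIPS 2024, arXiv:2409.06530.
\bibitem{Neu} E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, Log. Methods Comput. Sci. 11 (2015), arXiv:1506.05127.
\bibitem{FG} K. Fan, I. Glicksberg, Some geometric properties of the spheres in a normed linear space, Duke Math. J. 25 (1958).
\bibitem{BL} J. M. Borwein, A. S. Lewis, Strong rotundity and optimization, SIAM J. Optim. 4 (1994).
\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
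\bibitem{Xu} H.-K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002).
\bibitem{NY} A. S. Nemirovsky, D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\end{thebibliography}

\section*{APPENDIX A. Proofs of the Lemmas in Subsection \ref{S31}}

\subsection*{A.1. Proof of Lemma \ref{L1}}
Choose $s_i\in\partial\G_i(\bar x)$. Then $\bar x=\prox_{\lambda f_i}(\bar x-\lambda\nabla h_i(\bar x)+\lambda s_i)$ for all $\lambda>0$. Hence
\begin{equation}\label{near}
\|\prox_{\lambda_nf_i}(\bar x-\lambda_n\nabla h_i(\bar x))-\bar x\|\le\lambda_n\|s_i\|,\qquad
\|U_n^{(i)}\bar x-\bar x\|\le\alpha_n\|u^{(i)}-\bar x\|+\lambda_n\|s_i\|.
\end{equation}
Since each $U_n^{(i)}$ is nonexpansive, $U_n\bar x\to\bar x$.

Put $\gamma_n=\theta_n+\lambda_n\beta_n$, $m_n=1+\max_{k\le n}\|x_k-\bar x\|$, and
\[
W_n=1+\max\{\|w_k^{(i)}-\bar x\|:0\le k\le n,\ i\in I\}.
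\]
We have $\|z_n^{(i)}-\bar x\|\le3W_n$, so $\|d_{n+1}^{(i)}\|\le CW_n+\beta_n\|d_n^{(i)}\|$. The sequence $W_n$ is nondecreasing and $\beta_n\le\frac12$ for large $n$. By induction, $\|d_n^{(i)}\|\le CW_n$ with a larger constant. Nonexpansiveness of $P_{X_i}$, $T_i$, $\prox_{\lambda_nf_i}$ and $\Id-\lambda_n\nabla h_i$ now gives
\begin{equation}\label{err}
\|v_n^{(i)}-U_n^{(i)}w_n^{(i)}\|\le\theta_n\|w_n^{(i)}-w_{n-1}^{(i)}\|+\lambda_n\beta_n\|d_n^{(i)}\|\le C\gamma_nW_n .
\end{equation}
Adding these errors over $i$, we obtain $\|x_{n+1}-U_nx_n\|\le C\gamma_nW_n$ for both algorithms.

It remains to show that $W_n\le Cm_n$. By \eqref{near} and \eqref{err},
\[
\|w_k^{(i)}-\bar x\|\le\|x_k-\bar x\|+C+C\gamma_kW_k\qquad(k\ge1,\ i\in I).
\]
Choose $k_0$ with $C\gamma_k\le\frac12$ for $k\ge k_0$. Then $W_n\le W_{k_0}+m_n+C+\frac12W_n$, and the claim follows. \qed

\subsection*{A.2. Proof of Lemma \ref{L2}}
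We omit the index $n$ and assume $\lambda L\le\frac12$. In the evaluation of $Ua$, let $w_i$ be the argument of $U^{(i)}$, and put
\[
y_i=\prox_{\lambda f_i}(w_i-\lambda\nabla h_i(w_i)),\qquad b_i=\alpha u^{(i)}+(1-\alpha)T_iy_i,\qquad v_i=P_{X_i}b_i .
\]
All these points stay bounded, by \eqref{near} and nonexpansiveness. Proposition~\ref{P1} and (A3) give
\begin{align*}
\|y_i-\bar x\|^2&\le\|w_i-\bar x\|^2-\tfrac12\|y_i-w_i\|^2-2\lambda(\G_i(y_i)-\G_i(\bar x)),\\
\|T_iy_i-\bar x\|^2&\le\|y_i-\bar x\|^2-\|T_iy_i-y_i\|^2,\\
\|b_i-\bar x\|^2&=\|T_iy_i-\bar x\|^2+2\alpha\ip{u^{(i)}-T_iy_i}{T_iy_i-\bar x}+O(\alpha^2),\\
\|v_i-\bar x\|^2&\le\|b_i-\bar x\|^2-\|v_i-b_i\|^2 .
\end{align*}
Define
\[
R=\sum_i\big(\tfrac12\|y_i-w_i\|^2+\|T_iy_i-y_i\|^2+\|v_i-b_i\|^2\big),\qquad
\Delta=\sum_i\big(\G_i(y_i)-\G_i(\bar x)\big).
\]
Add the four relations and sum over $i$. For Algorithm~\ref{A1} the sum telescopes, and for Algorithm~\ref{A2} we use convexity of $\|\cdot\|^2$. With $\mu=1$ and $\mu=M$ respectively, we get
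\begin{equation}\label{basic}
\mu\big(\|Ua-\bar x\|^2-\|a-\bar x\|^2\big)+R+2\lambda\Delta\le2\alpha\sum_i\ip{u^{(i)}-T_iy_i}{T_iy_i-\bar x}+O(\alpha^2).
\end{equation}
Since $\|b_i-T_iy_i\|=O(\alpha)$, the triangle inequality also gives
\begin{equation}\label{close}
\|y_i-a\|+\|T_iy_i-a\|\le C(\sqrt R+\alpha).
\end{equation}

(a) The hypothesis, \eqref{basic} and (C4) give $R/\lambda+2\Delta\le o(1)$. For $s_i\in\partial\G_i(\bar x)$ we have $\Delta\ge\sum_i\ip{s_i}{y_i-\bar x}\ge-C$. Hence $R\to0$ and $\limsup\Delta\le0$. Suppose that $a\wto a^*$ along a subsequence. By \eqref{close}, $y_i\wto a^*$ and $T_iy_i-y_i\to0$, so $a^*\in S$. Weak lower semicontinuity gives $\psi(a^*)\le\psi(\bar x)$. Thus $a^*\in\Omega$.

(b) By (a), $a\wto\bar x$. Fix $t\in(0,1)$. Convexity gives
\[
\G_i(\bar x+t(a-\bar x))\le t\,\G_i(y_i)+(1-t)\,\G_i\Big(\bar x+\frac t{1-t}(a-y_i)\Big).
\]
Sum over $i$, and use $a-y_i\to0$ and $\limsup\Delta\le0$. This yields $\limsup\psi(\bar x+t(a-\bar x))\le\psi(\bar x)$. By weak lower semicontinuity, $\psi(\bar x+t(a-\bar x))\to\psi(\bar x)$. So \eqref{rho} gives $t\limsup\|a-\bar x\|\le\rho(\bar x)$. Now let $t\to1$.

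(c) We can choose the $s_i$ with $\sum_is_i=0$. Then \eqref{close} gives
\[
\Delta\ge\sum_i\ip{s_i}{y_i-a}\ge-C(\sqrt R+\alpha),\qquad\text{so}\qquad R+2\lambda\Delta\ge-C(\lambda^2+\lambda\alpha).
\]
The first term of \eqref{basic} is nonnegative. Dividing \eqref{basic} by $2\alpha$ and using (C8), we obtain
\[
\liminf\sum_i\ip{u^{(i)}-T_iy_i}{T_iy_i-\bar x}\ge0 .
\]
Since $T_iy_i-a\to0$, the sum equals $M\ip{\bar u-a}{a-\bar x}+o(1)$. \qed

\subsection*{A.3. Proof of Lemma \ref{L3}}
Let $y=\prox_{\lambda f_i}(w-\lambda\nabla h_i(w))$, and define $y'$ in the same way with $\lambda'$. By Proposition~\ref{P1}(b),
\[
y=\prox_{\lambda'f_i}\big(y+\tfrac{\lambda'}\lambda(w-y)-\lambda'\nabla h_i(w)\big),
\]
so $\|y'-y\|\le|1-\lambda'/\lambda|\,\|w-y\|$. Hence, uniformly for $x$ in a bounded set, (C2) and (C3) give
\[
\|U_{n+1}x-U_nx\|\le C\big(|\alpha_{n+1}-\alpha_n|+|1-\lambda_{n+1}/\lambda_n|\big)=o(\alpha_{n+1}\lambda_{n+1}).
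\]
By Lemma~\ref{L1} and (C5)--(C7), also $\varepsilon_n:=\|x_{n+1}-U_nx_n\|=o(\alpha_{n+1}\lambda_{n+1})$. The bounded sequence $r_n=\|x_n-U_nx_n\|$ satisfies
\[
r_{n+1}\le\varepsilon_n+(1-\alpha_n)(r_n+\varepsilon_n)+\|U_nx_{n+1}-U_{n+1}x_{n+1}\|.
\]
Divide by $\lambda_{n+1}$, and use (C2) and $\alpha_{n+1}\le\alpha_n$. We get $r_{n+1}/\lambda_{n+1}\le(1-\alpha_n)r_n/\lambda_n+o(\alpha_n)$, and Proposition~\ref{P2} applies. \qed

\section*{APPENDIX B. Proofs of the Lemmas in Subsection \ref{S32}}

\subsection*{B.1. Proof of Lemma \ref{L4}}
\emph{Step 1: the mappings.} A \emph{code} $c$ consists of a parameter $\sigma\in[0,1]$ and cofinite subsets $J_1\supset J_2\supset\cdots$ of $\N$. Put $\sigma_k=2^{-k}\lfloor2^k\sigma\rfloor$, $K_c=K^\sigma(\bigcap_kJ_k)$, and
\[
\Phi_c(x)=\sup_{k\ge1}\frac1k\Big(\dist\big(x,K^{\sigma_k}(J_k)\big)-2^{-k}\Big)_+^2 .
\]
By (K1), replacing $\sigma_k$ by $\sigma$ changes the distance by at most $2^{-k}$. Therefore the $k$th term is at most $\dist(x,K_c)^2/k$, and hence at most $\dist(x,A)^2/k$. So $\Phi_c$ is convex and continuous, and $0\le\Phi_c\le\dist(\cdot,K_c)^2$.

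If $\Phi_c(x)=0$, then $\dist(x,K^\sigma(J_k))\le2^{1-k}$ for all $k$. These distances are nondecreasing in $k$, so they all vanish, and $x\in K_c$ by (K3). Thus $T_c=\prox_{\Phi_c}$ satisfies $\Fix T_c=K_c$.

Call two codes \emph{$m$-close} if they have the same pairs $(\sigma_k,J_k)$ for $k\le m$. For each $m$ this equivalence relation has countably many classes. Fix a countable set $\mathcal D$ of codes that meets every class, for every $m$.

\emph{Step 2: stable answers.} We claim that if $q\notin K_c\setminus A$, then there is $m$ such that $T_{c'}q=T_cq$ for all codes $c'$ that are $m$-close to $c$.

If $q\in A$, every code gives the answer $q$. Otherwise $q\notin K_c$. Put $y=T_cq$. If $y\in K_c$, then $0\le\Phi_c\le\|\cdot-y\|^2$, so $\partial\Phi_c(y)=\{0\}$ and $q=y$, which is false. Hence $\Phi_c(y)>0$. So some term of $\Phi_c$, say the $k_0$th, exceeds a number $\eta>0$ on a bounded neighborhood of $y$. Choose $m\ge k_0$ such that $\dist(\cdot,A)^2/m\le\eta$ on this neighborhood. For every $c'$ that is $m$-close to $c$, the function $\Phi_{c'}$ equals the maximum of its first $m$ terms there. Thus $\Phi_{c'}=\Phi_c$ near $y$. It follows that $q-y\in\partial\Phi_{c'}(y)$, that is, $T_{c'}q=y$.

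\emph{Step 3: the hidden parameter.} Write $q_n(c)$ and $x_n(c)$ for the queries and outputs on $T_c$. By (K2), the Borel sets $K^\sigma(\N)\setminus A$ are pairwise disjoint. So each random vector $q_n(c')$ belongs with positive probability to at most countably many of them. Since $\mathcal D$ is countable, we can fix $\sigma$ such that, almost surely,
\begin{equation}\label{miss}
q_n(c')\notin K^\sigma(\N)\setminus A\qquad\text{for all }n\in\N,\ c'\in\mathcal D .
\end{equation}
Fix an outcome satisfying \eqref{miss}, and any code $c$ with parameter $\sigma$. We show by induction on $n$ that, for some $m$, the first $n$ answers are the same for all codes $m$-close to $c$. This is trivial for $n=0$. If it holds for $n$, then all these codes lead to the same next query. One of them belongs to $\mathcal D$, so by \eqref{miss} this query is not in $K_c\setminus A$. Step 2 completes the induction.

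Consequently, if $c^m$ is $m$-close to $c$ for each $m$, then almost surely $x_n(c^m)=x_n(c)$ for all large $m$. Dominated convergence gives, for every $n$ and every code $c$ with parameter $\sigma$,
\begin{equation}\label{cont}
\lim_{m\to\infty}\ \sup\big\{\PP(x_n(c')\ne x_n(c)):\ c'\text{ is $m$-close to }c\big\}=0 .
\end{equation}

\emph{Step 4: the stages.} Put $F_N=\{j_N,j_{N+1},\dots\}$ and $J_0=\N$. At the start of stage $N$, sets $J_1\supset\dots\supset J_m\supset F_N$ have been fixed, where $m=0$ for $N=1$. Complete them to a code $c_N$ with parameter $\sigma$ by setting
\[
J_k=J_m\cap\big(F_N\cup\{k,k+1,\dots\}\big)\qquad(k>m).
\]
Then $\Fix T_{c_N}=K_N$. Since $O_N$ is weakly open, the hypothesis gives a time $n_N$, later than the times chosen before, with $\PP(x_{n_N}(c_N)\in O_N)\ge p-\frac1{2N}$. By \eqref{cont}, there is $m'>\max\{m,j_N\}$ such that $\PP(x_{n_N}(c')\in O_N)\ge p-\frac1N$ for all $c'$ that are $m'$-close to $c_N$. Fix the first $m'$ sets of $c_N$. We have $F_{N+1}\subset J_{m'}\subset\{j_N,j_N+1,\dots\}$, so the next stage can begin.

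The sets fixed in all the stages form a code $c$ with parameter $\sigma$ and $\bigcap_kJ_k=\emptyset$. Thus $\Fix T_c=K^\sigma(\emptyset)=A$, and $T_c$ has the required property. \qed

\subsection*{B.2. Proof of Lemma \ref{L5}}
We may assume $z=0$ and $\psi=0$ on $A=[0,v]$. The set $\{\psi<0\}$ is nonempty and open. Since $\dim H\ge3$, we can choose $e,e'$ such that $v,e,e'$ are linearly independent, $\|e'\|\le1$, and $e_\sigma=e+\sigma e'$ satisfies $\psi(e_\sigma)<0$ for all $\sigma\in[0,1]$. Put
\[
\xi_j^\sigma=\tau_jv+2^{-j}e_\sigma .
\]
These points are bounded and satisfy (K1). The set $A\cup\{\xi_j^\sigma:j\in J\}$ is compact and lies in a plane, so its convex hull is compact. Thus every $x\in K^\sigma(J)$ is a finite convex combination
\begin{equation}\label{comb}
x=t_0a+\sum_{j\in J}t_j\xi_j^\sigma,\qquad a\in A .
\end{equation}
The planes spanned by $\{v,e_\sigma\}$ and $\{v,e_{\sigma'}\}$ meet in $\R v$ when $\sigma\neq\sigma'$. A point \eqref{comb} in $\R v$ has $\sum_{j\in J}t_j2^{-j}=0$, so it lies in $A$. This proves (K2). If $J_k$ decreases to $J$, then for each $m$ we have $J_k\subset J\cup\{m,m+1,\dots\}$ for large $k$. For these $k$, the set $K^\sigma(J_k)$ lies within $2^{-m}\|e_\sigma\|$ of $K^\sigma(J)$. This proves (K3).

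Since $\psi$ vanishes on $A$, for every $\tau\in(0,1)$ we have
\[
\partial\psi(\tau v)=\Sigma:=\{s:\ \ip sv=0,\ \ip s\cdot\le\psi\}.
\]
Fix $\sigma$, choose $s\in\Sigma$ maximizing $\ip s{e_\sigma}$, and put $\kappa=-\ip s{e_\sigma}\ge-\psi(e_\sigma)>0$. The sequence $\{\tau_j\}$ takes finitely many values, so Proposition~\ref{P1}(a) gives $\psi(\xi_N^\sigma)=-2^{-N}(\kappa+o(1))$.

Minimizers over the compact set $K^\sigma(\{N,N+1,\dots\})$ exist. Write any one of them as in \eqref{comb}. Then
\[
\psi(\xi_N^\sigma)\ge\psi(x)\ge\ip sx=-\kappa\sum_{j\ge N}t_j2^{-j}\ge-\kappa\,2^{-N}\,\frac{1+t_N}2 .
\]
Hence $t_N\ge1-o(1)$, uniformly over the minimizers. Therefore $\|x-\tau_Nv\|\le C(1-t_N)+2^{-N}\|e_\sigma\|\to0$. \qed

\subsection*{B.3. Proof of Lemma \ref{L6}}
We may assume $z=0$ and $\psi(0)=0$. Since $\rho(0)>0$, the space $H$ is infinite dimensional. Choose orthogonal nonzero vectors $e,e'$ with $\|e'\|\le1$ such that $e_\sigma=e+\sigma e'$ satisfies $\psi(e_\sigma)<0$ for all $\sigma\in[0,1]$. The function $\kappa(\sigma)=-\psi'(0;e_\sigma)$ is continuous and positive. Choose $r_j\in(0,r)$ with $r_j\to r$ and $r_j\le\sqrt j$.

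\emph{Step 1: the points.} We construct nonzero vectors $w_j$, orthogonal to each other and to $e,e'$. Suppose that $w_1,\dots,w_{j-1}$ have been chosen. Let $P$ be the projection onto $\{e,e',w_1,\dots,w_{j-1}\}^\perp$. By \eqref{rho}, there are $v_k'\wto0$ with $\psi(v_k')\to0$ and $\|v_k'\|\to r_j/\tau$ for some $\tau\in(0,1)$. Since $Pv_k'-v_k'\to0$, for large $k$ we can put
\[
v_k=r_jPv_k'/\|Pv_k'\|=\tau v_k'+(1-\tau)o_k,\qquad\text{where }\|o_k\|\to0 .
\]
Then $v_k\wto0$, $\|v_k\|=r_j$, and convexity gives $\limsup_k\psi(v_k)\le0$.

Let $t=j/(j+1)$. As $\delta\downarrow0$, the quotient $\psi(\delta e_\sigma)/\delta$ decreases to $-\kappa(\sigma)$, uniformly in $\sigma$ by Dini's theorem. Fix $\delta\in(0,1]$ with $\psi(\delta e_\sigma)<-t\delta\kappa(\sigma)$ for all $\sigma$, and put $y_k^\sigma=tv_k+(1-t)\delta e_\sigma$. We claim that for all large $k$,
\begin{equation}\label{desc}
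\psi(y_k^\sigma)<\psi(ty_k^\sigma)\qquad\text{for all }\sigma\in[0,1].
\end{equation}
Otherwise \eqref{desc} fails along a subsequence, at parameters $\sigma(k)\to\sigma$. Along this subsequence, convexity and weak lower semicontinuity give
\[
\limsup_k\psi(y_k^{\sigma(k)})\le(1-t)\psi(\delta e_\sigma)<-t(1-t)\delta\kappa(\sigma)\le\psi(t(1-t)\delta e_\sigma)\le\liminf_k\psi(ty_k^{\sigma(k)}),
\]
a contradiction. Fix $k$ satisfying \eqref{desc}, and define
\[
w_j=t^2v_k,\qquad\delta_j=t(1-t)\delta\in(0,1/j),\qquad\xi_j^\sigma=ty_k^\sigma=w_j+\delta_je_\sigma .
\]
Then (K1) and (a) hold, $\|w_j\|^2\le j$, and the points are bounded if $r<\infty$.

\emph{Step 2: the sets.} We have
\begin{equation}\label{hull}
K^\sigma(J)=\Big\{\sum_{j\in J}t_j\xi_j^\sigma:\ t_j\ge0,\ \sum_jt_j\le1,\ \sum_jt_j^2\|w_j\|^2<\infty\Big\}.
\end{equation}
Indeed, the partial sums of such a series converge and lie in $K^\sigma(J)$. Conversely, let finite combinations with coefficients $t_j^{(n)}$ converge to $x$. Then $t_j^{(n)}\to t_j:=\ip x{w_j}/\|w_j\|^2$, so $t_j\ge0$ and $\sum_jt_j\le1$. The component of $x$ in the closed span of the $w_j$ is $\sum_{j\in J}t_jw_j$. Since $\delta_j\to0$, we also have $\sum_jt_j^{(n)}\delta_j\to\sum_jt_j\delta_j$. This proves \eqref{hull}.

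The coefficients $t_j$ are determined by $x$, which gives (K3). A point of $K^\sigma(\N)\cap K^{\sigma'}(\N)$ satisfies $(\sum_jt_j\delta_j)(e_\sigma-e_{\sigma'})=0$. For $\sigma\ne\sigma'$ it is therefore $0$, which gives (K2).

\emph{Step 3: the subsequence.} Fix $\sigma$ and omit it from the notation. Choose $s_j\in\partial\psi(\xi_j)$. By \eqref{desc}, $\psi(\frac{j+1}j\xi_j)<\psi(\xi_j)$, so $\ip{s_j}{\xi_j}<0$. Put $j_1=1$, and suppose that $j_1,\dots,j_N$ have been chosen. Bessel's inequality and $\|w_j\|^2\le j$ give
\[
\sum_j\frac1j\sum_{l\le N}\ip{s_{j_l}}{w_j}^2<\infty .
\]
So the inner sum tends to $0$ along some subsequence of indices $j$. Along it, $\ip{s_{j_l}}{\xi_j}\to0$ for all $l\le N$. We can therefore choose $j_{N+1}>j_N$ with $\ip{s_{j_l}}{\xi_{j_{N+1}}-\xi_{j_l}}>0$ for all $l\le N$.

Now let $x=\sum_{l\ge N}t_{j_l}\xi_{j_l}$ be as in \eqref{hull}, and write $s=s_{j_N}$ and $\xi=\xi_{j_N}$. Then
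\[
\psi(x)-\psi(\xi)\ge\ip s{x-\xi}=\sum_{l>N}t_{j_l}\ip s{\xi_{j_l}-\xi}+\Big(1-\sum_{l\ge N}t_{j_l}\Big)\ip s{-\xi}.
\]
All the inner products on the right are positive. So the right side is positive unless $x=\xi$, which proves (b). \qed

\section*{APPENDIX C. Proof of Proposition \ref{P3}}
If $\ip bv=1$, the minimizer of $\psi$ on $\R v$ is $m(v)=v/\ip{Qv}v$. For a finite-dimensional subspace $Y$, let $Z(Y)=\{v\in Y^\perp:\ip bv=1\}$.

We first show that $\|m\|$ is unbounded on $Z(Y)$ whenever $Z(Y)\neq\emptyset$. There are unit vectors $u_k$ with $Qu_k\to0$, and $u_k\wto0$ because $Q$ is injective. After projecting and normalizing, we may assume that they are orthogonal to $Y$ and to $b$. For $v\in Z(Y)$ and $R>0$, we have $v+Ru_k\in Z(Y)$ and $\lim_k\|m(v+Ru_k)\|\ge R/\ip{Qv}v$.

Let $\{e_k\}$ be an orthonormal basis of $H$. After $n$ queries we maintain a self-adjoint operator $B_n$ with spectrum in $(0,1)$, a finite-dimensional subspace $V_n$ containing the queries, a counter $c$, and a vector $v_n\in Z(B_nV_n)$ with $\|m(v_n)\|>c+1$. We start with $B_0=\frac12\Id$, $V_0=\{0\}$, $c=1$ and a suitable $v_0$.

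Let $q$ be the next query. The affine space $Z(B_nV_n)$ is infinite dimensional. So it contains a point $v\notin V_n+\R q$ with $\|v-v_n\|\le2^{-n}$ and $\|m(v)\|>c+1$. Choose $w\perp V_n+\R q$ with $\ip wv\ne0$, and put
\[
B'x=B_nx-\frac{\ip{B_nv}x}{\ip{B_nv}v}B_nv,\qquad B_{n+1}x=B'x+\varepsilon\ip wxw .
\]
We have $0\le B'\le B_n$. The operator $B'$ is a rank-one perturbation of an invertible operator, with kernel $\R v$ and range $v^\perp$. So for $\varepsilon>0$ the operator $B_{n+1}$ is injective, and hence invertible. Take $\varepsilon$ so small that $\|B_{n+1}\|<1$ and $\|B_{n+1}v\|\le2^{-n}$. Note that $B_{n+1}=B_n$ on $V_n$, and that $B_{n+1}$ maps $w^\perp$ onto $v^\perp$. Put
\[
V_{n+1}=V_n+\R q+\operatorname{span}\{B_{n+1}^{-1}P_{v^\perp}e_k:k\le n\}\subset w^\perp .
\]
Then $v\in Z(B_{n+1}V_{n+1})$. We answer the query with $q-B_{n+1}q$. If the next output has norm less than $c$, put $v_{n+1}=v$. Otherwise increase $c$ by one, and choose any $v_{n+1}\in Z(B_{n+1}V_{n+1})$ with $\|m(v_{n+1})\|>c+1$.

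Let $B$ be a cluster point of $\{B_n\}$ in the weak operator topology. Then $0\le B\le\Id$ and $B=B_n$ on $V_n$. So $T=\Id-B$ is firmly nonexpansive and reproduces all our answers. Every $a\in\ker B$ is orthogonal to $BV_{n+1}$. Hence its first $n$ coordinates are proportional to those of the vector $v$ used to define $V_{n+1}$. As $n$ is arbitrary, $\Fix T=\ker B$ has dimension at most one, and the problem has a unique solution.

If the counter tends to infinity, the outputs are unbounded and do not converge weakly. Otherwise the counter is eventually equal to some $c$. Then $v_n$ converges to a vector $v_\infty$ with $\ip b{v_\infty}=1$ and $B_nv_\infty\to0$. Thus $\Fix T=\R v_\infty$, and the solution $m(v_\infty)$ has norm at least $c+1$. All late outputs have norm less than $c$, so they do not converge weakly to it. \qed

\end{document}
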